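# Two-temperature logistic regression is Bayes-consistent without global minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Amid, Warmuth and Srinivasan proved that the non-convex loss $-\log_{t_1}\exp_{t_2}(a_c-G_{t_2}(\mathbf a))$ is Bayes-consistent: the global minimizer of its conditional risk predicts the most likely class. Training, however, returns only a stationary point of a regularized empirical loss. We determine when all such points are consistent.

Let $t_2\ge1$ and $0<t_1\le t_2$. Every stationary point is asymptotically Bayes-optimal, for every number of classes and every distribution that the model can approximate, if and only if $t_1\ge1$ and $t_2-t_1\le1$. For two classes the condition is $t_1\ge1$. For bounded losses ($t_1<1$), a heavy tail restores consistency on binary or noise-free problems whose approximation error at norm $B$ is $o(B^{-\kappa})$, where $\kappa=(1-t_1)/(t_2-1)$. The rate $O(B^{-\kappa})$ does not suffice. Finally, for all these temperatures, a short sequence of convex problems asymptotically attains the global infimum of the non-convex risk. With a Gaussian kernel this holds for every distribution.

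## 1 Introduction

We are given i.i.d. examples $(\mathbf x_n,c_n)_{n=1}^N$, with instances in the unit ball of a separable Hilbert space and labels in $\{1,\dots,C\}$. This covers both linear and kernel classifiers. A parameter $\mathbf W$ holds one weight vector per class and predicts a largest coordinate of the activation $\mathbf a=\mathbf W^\top\mathbf x$. It is trained on the objective

$$\hat J(\mathbf W)=\hat L(\mathbf W)+\frac\lambda2\|\mathbf W\|^2,\qquad \hat L(\mathbf W)=\frac1N\sum_n\xi(\mathbf W^\top\mathbf x_n,c_n).$$

Convex choices of the surrogate $\xi$ are sensitive to label noise [9]. The two-temperature loss of Amid, Warmuth and Srinivasan [1] is a non-convex alternative that contains $t$-logistic regression [4] and generalized cross-entropy [17]. The main theorem of [1] states that its pointwise global minimizer gives the Bayes rule. A Bregman variant has the same property [2]. Mao, Mohri and Zhong [10, 11] bound the excess error by the excess surrogate risk for a family that includes generalized cross-entropy. To use any of these results, one must know that training has come close to the global infimum. The sensitivity of training to initialization is examined only experimentally in [1, 4].

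Work on the optimization side covers narrower settings. Sypherd et al. [15] study convexity and local quasi-convexity for two classes and $t_2=1$. Mei, Bai and Montanari [13] and Foster, Sekhari and Sridharan [6] control stationary points of other non-convex losses in well-specified models with bounded parameters. Li and Bradic [8] analyze a boosting method for bounded binary losses. To our knowledge, no earlier result identifies the temperatures for which all stationary points are consistent.

Our contributions are as follows.

- We characterize those temperatures (Theorem 7) and give a finite-sample bound valid for all stationary points (Theorem 3). If the gap $t_2-t_1$ exceeds one, even a well-specified multiclass model can have a bad local minimum.
- For bounded losses on binary or noise-free problems, we find the exact approximation rate needed (Theorem 8). On separable data with margin exponent $\alpha$, the threshold is $1-t_1<\alpha(t_2-1)$.
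- We prove that iterative reweighting from zero reaches the globally optimal surrogate risk as $N\to\infty$, using $O(\lambda^{-1}\log^2N)$ gradient steps (Theorem 10). The ideal minimizer in the theorem of [1] can thus be replaced by an efficiently computed one, even when bad local minima exist.

## 2 Tempered Functions and the Tsallis Divergence

For $\tau>0$ let $\log_\tau x=(x^{1-\tau}-1)/(1-\tau)$, with $\log_1=\log$, and let $\exp_\tau$ be its inverse. The Tsallis divergence between probability vectors is

$$D_\tau(\pi\|p)=-\sum_{c:\pi_c>0}\pi_c\log_\tau\frac{p_c}{\pi_c}=\sum_{c:\pi_c>0}\pi_c^\tau(\log_\tau\pi_c-\log_\tau p_c).$$

It is non-negative, vanishes only at $p=\pi$, and is jointly lower semicontinuous. Since $\log_\tau\le\log$ for $\tau\ge1$, Pinsker's inequality gives $D_\tau(\pi\|p)\ge\frac12\|\pi-p\|_1^2$ in that range.

Any non-zero vector $v\ge0$ can be written as $v_c=\nu\pi_c^\tau$, with $\nu>0$ and $\pi$ a probability vector. Then

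$$-\sum_cv_c\log_\tau p_c=-\sum_cv_c\log_\tau\pi_c+\nu D_\tau(\pi\|p),\tag{1}$$

where terms with $v_c=0$ are omitted.

## 3 Two-temperature Logistic Regression

In formulas we write $s=t_1$ and $t=t_2$. **Throughout, $t\ge1$ and $0<s\le t$.** This includes every non-convex loss of the family with $t\ge1$. Set

$$\kappa=\frac{(1-s)_+}{t-1}\ \text{ if }t>1,\qquad \kappa=0\ \text{ if }t=1.$$

Unless stated otherwise, $K$ and the constants hidden in $\lesssim$ depend only on $s,t,C$.

The model predicts $p_c(\mathbf a)=\exp_t(a_c-G(\mathbf a))$, where $G(\mathbf a)$ makes the probabilities sum to one. The function $G$ is smooth and convex, and its gradient is the escort distribution $q_c=p_c^t/\sum_jp_j^t$ (see [1]). Define

$$u_c(\mathbf a)=G(\mathbf a)-a_c=-\log_tp_c(\mathbf a),\qquad \xi(\mathbf a,c)=-\log_sp_c(\mathbf a)=\phi(u_c(\mathbf a)).$$

Here $u_c$ is convex and Lipschitz. The function $\phi$ is concave, with $\phi(0)=0$ and $\phi'(u)=\exp_t(-u)^{t-s}\le1$.

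For a label distribution $\eta$, let $\ell_\eta(\mathbf a)=\sum_c\eta_c\xi(\mathbf a,c)$ and write $\eta_c=\nu\pi_c^s$, so that $1\lesssim\nu\lesssim1$. By (1), the best prediction is $p=\pi$. This is the content of the consistency theorem in [1].

Let $\eta(\mathbf x)$ be the conditional label distribution and let $L=\mathbb E\hat L$. The infimum of the surrogate risk over all measurable activations is $L^*=\mathbb E[-\log_s\pi_c(\mathbf x)]$. If $\mathbf a$ predicts class $j$, put $r_\eta(\mathbf a)=\max_c\eta_c-\eta_j$. The excess error over the Bayes rule is

$$\mathcal E(\mathbf W)=\mathbb E\,r_{\eta(\mathbf x)}(\mathbf W^\top\mathbf x).$$

### 3.1 Properties

Let $u_0=-\log_t(1/C)$. Since $\max_ja_j\le G(\mathbf a)\le\max_ja_j+u_0$, we have

$$p_c\le\exp_t(a_c-\max_ja_j),\qquad p_c\gtrsim(1+\max_ja_j-a_c)^{-1/(t-1)}\ \text{ if }t>1.\tag{2}$$

If class $y$ has margin $z=a_y-\max_{c\ne y}a_c\ge0$, then $p_y\ge1/C$, and so

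$$\xi(\mathbf a,y)\le u_y(\mathbf a)\lesssim1-p_y\lesssim\exp_t(-z).\tag{3}$$

If $i$ is a Bayes class and $j$ is the predicted class, then $\pi_i\ge1/C$ and $p_j\ge p_i$. Hence

$$r_\eta(\mathbf a)=\eta_i\big(1-(\pi_j/\pi_i)^s\big)\lesssim\pi_i-\pi_j\le\|\pi-p\|_1.\tag{4}$$

### 3.2 Approximation Error

We measure how well the model can represent $\pi$ by

$$e_\eta(\mathbf b)=\max_{c:\eta_c>0}\big(\log_t\pi_c-\log_tp_c(\mathbf b)\big)\ge0,\qquad A(B)=\inf_{\|\mathbf V\|\le B}\mathbb E\,e_{\eta(\mathbf x)}(\mathbf V^\top\mathbf x).$$

A distribution is *approximable* if $A(B)\to0$ as $B\to\infty$. This holds in three standard settings.

1. **Well-specified models.** If $p(\mathbf V^\top\mathbf x)=\pi(\mathbf x)$ for some $\mathbf V$, then $A(B)=0$ for large $B$.
2. **Separable data.** If some unit-norm $\mathbf V$ gives the label a margin $Z>0$ almost surely, then $A(B)\lesssim\mathbb E\exp_t(-BZ)$ by (3).
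3. **Dense features.** Suppose the linear functions of $\mathbf x$ are dense in $L^1$ of its distribution. For a Gaussian kernel on $\mathbb R^d$ this is true for every distribution [14, Theorem 4.63]. The bounded activation $\mathbf b=\log_t((1-\varepsilon)\pi+\varepsilon/C)$ has $e_\eta(\mathbf b)\lesssim\varepsilon$, since only classes with $\pi_c>1/C$ can contribute. As $e_\eta$ is Lipschitz uniformly in $\eta$, density gives $A(B)\to0$.

## 4 Implications of a Small Gradient

We call $\mathbf W$ *stationary* if $\|\nabla\hat J(\mathbf W)\|\le\lambda$. This includes all local minima and saddle points, and also the output of a solver stopped at tolerance $\lambda$.

The key step bounds the classification regret by a directional derivative. Pairing the gradient with the direction to a target is the idea behind weak quasi-convexity [7] and variational coherence [18]. Here the target need only be approximately optimal.

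**Lemma 1.** *Assume that either*

*(i) $s\ge1$ and $t-s\le1$; or*

*(ii) $t>1$, and in addition $C=2$ or $\eta$ is a point mass.*

*Then for all $\mathbf a,\mathbf b\in\mathbb R^C$,*

$$\Gamma:=\langle\nabla\ell_\eta(\mathbf a),\mathbf a-\mathbf b\rangle\ \ge\ \frac{r_\eta(\mathbf a)^2}{K(1+\|\mathbf a\|)^\kappa}-Ke_\eta(\mathbf b).$$

*Proof.* Abbreviate $r=r_\eta(\mathbf a)$, $e=e_\eta(\mathbf b)$, $p=p(\mathbf a)$, $p'=p(\mathbf b)$ and $u_c^*=-\log_t\pi_c$. Put $w_c=\eta_cp_c^{t-s}$ and $m=\sum_cw_c/\sum_cp_c^t$. Then $\nabla\ell_\eta=\sum_cw_c\nabla u_c$ and $\sum_cw_c\le1$. Moreover,

$$\langle\nabla u_c(\mathbf a),\mathbf a-\mathbf b\rangle=u_c(\mathbf a)-u_c(\mathbf b)+\sum_jq_j\big(u_j(\mathbf b)-u_j(\mathbf a)\big).$$

Summing with weights $w_c$ gives

$$\Gamma=\sum_cw_c\big(u_c(\mathbf a)-u_c(\mathbf b)\big)+mD_t(p\|p').\tag{5}$$

Since $u_c(\mathbf b)\le u_c^*+e$ whenever $\eta_c>0$, it follows that

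$$\Gamma\ge\sum_{c:\eta_c>0}w_c\big(u_c(\mathbf a)-u_c^*\big)-e.\tag{6}$$

*Case (i) with $(s,t)\ne(1,2)$.* By (4), it suffices to show that the sum in (6) is $\gtrsim\|\pi-p\|_1^2$. For $s=t=1$ the sum is $D_1(\pi\|p)$. Otherwise, with $\beta=t-s\in[0,1]$, it equals

$$\frac{\nu}{t-1}\Big[(s-1)D_s(\pi\|p)+\Big(1-\sum_{c:\pi_c>0}\pi_c^{1-\beta}p_c^\beta\Big)\Big].$$

Both terms are non-negative. If $s>1$, the first suffices. If $s=1$, then $0<\beta<1$. For $\beta\le\frac12$ use the AM–GM inequality $x^{1-\beta}y^\beta\le(1-2\beta)x+2\beta\sqrt{xy}$, and otherwise its mirror image. The second term is then at least

$$\min(\beta,1-\beta)\sum_c(\sqrt{\pi_c}-\sqrt{p_c})^2\gtrsim\|\pi-p\|_1^2.$$

*Case $(s,t)=(1,2)$.* Now $\pi=\eta$, and (5) becomes

$$\Gamma=1-S+m(Y-1),\qquad S=\sum_cp_c\theta_c,\quad\theta_c=\frac{\eta_c}{p'_c},\quad Y=\sum_c\frac{p_c^2}{p_c'}.$$

The definition of $e$ gives $\theta_c\le1+e$. Hence $S\le1+e$ and $\|\eta-p'\|_1\le2e$. The claim is immediate if $e\ge1$ or $S\le\frac12$.

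Otherwise some class has $p_c\theta_c\ge1/(2C)$, and thus $p_c\ge1/(4C)$. Since $m\ge\eta_cp_c$, we get $mY\ge p_c^3\theta_c\ge1/(32C^3)$. Cauchy–Schwarz gives $Y-1\ge\|p-p'\|_1^2$. Therefore

$$m(Y-1)=mY(1-1/Y)\gtrsim\|p-p'\|_1^2.$$

We conclude using $r^2\le\|\eta-p\|_1^2\le2\|p-p'\|_1^2+8e$.

*Case (ii), point mass at $y$.* By (6), $\Gamma\ge p_y^{t-s}u_y(\mathbf a)-e\ge-e$. If $r>0$, then $p_y\le\frac12$, and (2) gives

$$p_y^{t-s}u_y(\mathbf a)=\frac{p_y^{1-s}(1-p_y^{t-1})}{t-1}\gtrsim(1+\|\mathbf a\|)^{-\kappa}.$$

*Case (ii), $C=2$.* Let $\eta_1\ge\eta_2$, $z=a_1-a_2$ and $z'=b_1-b_2$. Regarding $\ell_\eta$ as a function of $z$, we have

$$\Gamma=\ell'(z)(z-z'),\qquad \ell'(z)=\frac{\eta_2p_2^{-s}-\eta_1p_1^{-s}}{p_1^{-t}+p_2^{-t}}\in[-1,1].$$

The derivative has the sign of $p_1-\pi_1$. So if $\Gamma<0$, one class $c$ satisfies $p'_c<p_c<\pi_c$. The other class contributes non-negatively to (5), and thus $\Gamma\ge w_c(u_c^*-u_c(\mathbf b))\ge-e$. This settles the case $r=0$.

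If $r>0$, then $z\le0$, $r=\eta_1-\eta_2$ and $-\ell'(z)\ge rp_1^{t-s}/2$. Convexity gives $u_1(\mathbf b)\ge u_1(\mathbf 0)-z'/2$. Together with (4), this yields

$$z'\ge2(\log_t\pi_1-\log_t\tfrac12)-2e\ge\pi_1-\pi_2-2e\ge r/K-2e.$$

By (2), it follows that $\Gamma+2e\gtrsim r^2p_1^{t-s}(1+|z|)\gtrsim r^2(1+|z|)^{-\kappa}$. $\square$

As in [6, 13], we pass to samples through uniform convergence of gradients. Let $\hat{\mathbb E}$ denote the sample average.

**Lemma 2.** *Let $F(\mathbf a,\mathbf b,c)$ be any of $\xi(\mathbf a,c)$, $\ p_c(\mathbf a)^{t-s}u_c(\mathbf b)$ and $\langle\nabla\xi(\mathbf a,c),\mathbf a-\mathbf b\rangle$. For $R\ge1$ and $N\ge2$, with probability at least $1-N^{-2}$,*

$$\sup_{\|\mathbf W\|,\|\mathbf V\|\le R}\big|(\hat{\mathbb E}-\mathbb E)F(\mathbf W^\top\mathbf x,\mathbf V^\top\mathbf x,c)\big|\lesssim R^2\sqrt{\log N/N}.$$

*Proof.* For $\gamma\ge0$, the gradient $\nabla p_c^\gamma=-\gamma p_c^{\gamma+t-1}\nabla u_c$ is bounded. Also $\sum_cp_c^t\ge C^{1-t}$. So $q$ and $p_c^{t-s}$ are bounded and Lipschitz. On $\{\|\mathbf a\|,\|\mathbf b\|\le R\}$, each $F$ is therefore bounded by $KR$ and $KR$-Lipschitz. Extend it to $\mathbb R^{2C}$ by projection.

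Maurer's inequality [12] states that, for $\Lambda$-Lipschitz $h_n$, a class of vector-valued functions $f$, and independent Rademacher signs,

$$\mathbb E\sup_f\sum_n\epsilon_nh_n(f(\mathbf x_n))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{n,j}\epsilon_{nj}f_j(\mathbf x_n).$$

For our linear class, the last expectation is at most $2R\sqrt{CN}$. Symmetrization and the bounded differences inequality finish the proof. $\square$

**Theorem 3.** *Suppose the hypothesis of Lemma 1 holds for almost every $\eta(\mathbf x)$. Let $0<\lambda\le1$, $N\ge2$ and $1\le B_0\le\lambda^{-1/2}$. With probability at least $1-N^{-2}$, every stationary $\mathbf W$ satisfies*

$$\mathcal E(\mathbf W)^2\lesssim\sup_{B\ge B_0}B^\kappa A(B)+\lambda B_0^{2+\kappa}+\sqrt{\frac{\log N}{\lambda^{2+\kappa}N}}.$$

*Proof.* Let $R=\|\mathbf W\|$. Convexity of $u_c$ gives $-\langle\nabla\xi(\mathbf a,c),\mathbf a\rangle\le u_0$. Pairing $\nabla\hat J(\mathbf W)$ with $\mathbf W$ therefore gives

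$$\lambda R^2\le\lambda R-\langle\nabla\hat L(\mathbf W),\mathbf W\rangle\le\lambda R+u_0,\tag{7}$$

so $R\lesssim\lambda^{-1/2}$.

Put $B=\max(B_0,R-2)$. Then $1+R\le4B$ and $B\lesssim\lambda^{-1/2}$. For $\|\mathbf V\|\le B$, stationarity gives

$$\langle\nabla\hat L(\mathbf W),\mathbf W-\mathbf V\rangle\le\lambda(R+B)+\lambda R(B-R).$$

The right side is negative if $B=R-2$, and is $\lesssim\lambda B_0^2$ if $B=B_0$. Apply Lemma 2 at radius $K\lambda^{-1/2}$, then Lemma 1 and Jensen's inequality. Taking the infimum over $\mathbf V$, we obtain

$$B^{-\kappa}\mathcal E(\mathbf W)^2\lesssim A(B)+\lambda B_0^2\,\mathbb I_{B=B_0}+\lambda^{-1}\sqrt{\log N/N}.$$

Multiply by $B^\kappa$. $\square$

## 5 Bayes-consistency of Stationary Points

**Definition 4.** A sequence $\lambda_N\to0$ is *admissible* if $\lambda_N^{2+\kappa}N/\log N\to\infty$.

- The loss is *stationary-consistent* on a distribution if, for every admissible sequence, $\sup\{\mathcal E(\mathbf W):\mathbf W\text{ stationary}\}\to0$ almost surely.
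- It has a *persistent bad minimum* if there is an $\varepsilon>0$ such that, for every admissible sequence, almost surely for all large $N$, the objective $\hat J$ has a local minimizer with $\mathcal E\ge\varepsilon$.

There are two obstructions, constructed in Appendices B and C. The first is saturation of a bounded loss, a source of local minima known from [3].

**Proposition 5.** *Let $s<1$ and $C\ge2$. Some separable distribution in $\mathbb R^2$ has a persistent bad minimum. If $t>1$, its margin satisfies $\Pr(Z\le z)=O(z^\kappa)$, and $A(B)=O(B^{-\kappa})$. If $t=1$, it is supported on two linearly independent instances.*

The second needs at least three classes. Under a heavy-tailed link, suppressing one class changes the activation gap required to fit the odds between two others.

**Proposition 6.** *Let $t>1$, and suppose that $s<1$ or $t-s>1$. For some $C$, there is a finitely supported, well-specified distribution in $\mathbb R^{2C-2}$ with a persistent bad minimum. If $s\le1$, this holds for every $C\ge3$.*

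We can now prove the main result.

**Theorem 7.** *The two-temperature loss is stationary-consistent on every approximable distribution, for every number of classes, if and only if*

$$t_1\ge1\quad\text{and}\quad t_2-t_1\le1.$$

*Within the range $t_1\le1$, this criterion is also exact for each fixed $C\ge3$. For $C=2$, the exact criterion is $t_1\ge1$.*

*Proof.* Under each stated criterion, Lemma 1 applies with $\kappa=0$. Use Theorem 3 with $B_0=\lambda_N^{-1/3}$ and the Borel–Cantelli lemma. Necessity follows from Propositions 5 and 6, since separable and well-specified distributions are approximable. $\square$

In particular, for $1<t\le2$, every stationary point of $t$-logistic regression with a Gaussian kernel is universally consistent. This supports the insensitivity to initialization observed in [4].

For bounded losses, the heavy tail recovers a precise part of this guarantee.

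**Theorem 8.** *Let $t_1<1<t_2$. The loss is stationary-consistent in each of the following cases.*

*(a) $A(B)=o(B^{-\kappa})$, and either $C=2$ or the labels are deterministic.*

*(b) The instances take finitely many linearly independent values. Here $C$ and the label noise are arbitrary.*

*In (a), $o$ cannot be replaced by $O$, and the restriction on classes or labels cannot be dropped. For $t_1<1=t_2$, (b) fails, and so does (a) even with exponentially small $A(B)$.*

*Proof.* Part (a) follows from Theorem 3 with $B_0=\lambda_N^{-1/(3+\kappa)}$. The negative statements follow from Propositions 5 and 6.

For (b), let constants also depend on the distribution. Almost surely, the empirical masses and label frequencies $\hat\eta$ converge. Let $\mathbf W$ be stationary, $R=\|\mathbf W\|$ and $\gamma=\lambda(1+R)$. Then $\|\nabla\hat L(\mathbf W)\|\le\gamma$, and $\gamma\lesssim\sqrt\lambda$ by (7).

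By linear independence, at each instance the vector $g=\nabla\ell_{\hat\eta}(\mathbf a)$ satisfies $\|g\|\lesssim\gamma$. Its entries are $g_c=mp_c^t-\hat\eta_cp_c^{t-s}$, where $m\le C^{t-1}$ is as in Lemma 1. They sum to zero, so

$$-\langle g,\mathbf a\rangle=\sum_cg_cu_c\le K\sum_c\min(\gamma,p_c^t)\,p_c^{1-t}\lesssim\gamma^{1/t}.$$

If $R\ge3$, the first inequality in (7) now gives $\gamma(1+R)\lesssim\gamma^{1/t}$. Thus $1+R\lesssim\gamma^{-(t-1)/t}$, which also holds trivially if $R<3$.

Let $j$ be the predicted class and let $i$ maximize $\hat\eta$. Using $p_j\ge p_i$ and (2),

$$\hat\eta_i-\hat\eta_j\le\frac{g_j}{p_j^{t-s}}-\frac{g_i}{p_i^{t-s}}\le K\gamma(1+R)^{(t-s)/(t-1)}\lesssim\gamma^{s/t}.$$

This tends to zero uniformly over stationary points, and $\hat\eta\to\eta$. $\square$

Say that a separable distribution has *margin exponent* $\alpha>0$ if $\Pr(Z\le z)=O(z^\alpha)$ for some separator.

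**Corollary 9.** *Let $t_1<1\le t_2$ and $C\ge2$. The loss is stationary-consistent on all separable distributions with margin exponent $\alpha$ if and only if $1-t_1<\alpha(t_2-1)$.*

*Proof.* If the inequality holds, choose $\alpha'$ with $\kappa<\alpha'<\min(\alpha,1/(t-1))$. Then $A(B)=O(B^{-\alpha'}\mathbb EZ^{-\alpha'})=o(B^{-\kappa})$, and Theorem 8(a) applies. Otherwise the example of Proposition 5 has margin exponent $\alpha$. $\square$

For $\alpha=1$, as when the margin has a bounded density, the criterion is $t_1+t_2>2$.

## 6 Bayes-consistency of Iterative Reweighting

Bad local minima can be avoided. Concavity of $\phi$ gives

$$\xi(\mathbf a',c)\le\xi(\mathbf a,c)+p_c(\mathbf a)^{t-s}\big(u_c(\mathbf a')-u_c(\mathbf a)\big),\tag{8}$$

which leads to the following majorization–minimization scheme.

> **Algorithm 1.** Iterative reweighting.
>
> Set $\mathbf W_0=0$. For $k=0,\dots,k_N-1$:
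>
> 1. Form the convex function $Q_k(\mathbf W)=\hat{\mathbb E}\big[p_c(\mathbf W_k^\top\mathbf x)^{t-s}\,u_c(\mathbf W^\top\mathbf x)\big]+\frac\lambda2\|\mathbf W\|^2$.
> 2. Find $\mathbf W_{k+1}$ with $Q_k(\mathbf W_{k+1})\le\min\{Q_k(\mathbf W_k),\ \min Q_k+1/N\}$.

Such reweighting and its descent property are standard [16]. Starting from a convex first step is familiar from concave penalties [5]. What we add is global optimality in the large-sample limit.

**Theorem 10.** *Let $t_2\ge1$, $0<t_1\le t_2$ and $C\ge2$, and assume the features are dense. Let $\lambda_N\to0$, $\lambda_N^2N/\log N\to\infty$ and $k_N\to\infty$. Almost surely, every sequence $\hat{\mathbf W}_N$ with $\hat J(\hat{\mathbf W}_N)\le\hat J(\mathbf W_{k_N})$ satisfies*

$$L(\hat{\mathbf W}_N)\to L^*,\qquad\mathbb E\|p(\hat{\mathbf W}_N^\top\mathbf x)-\pi(\mathbf x)\|_1\to0,\qquad\mathcal E(\hat{\mathbf W}_N)\to0.$$

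The proof is in Appendix A. The theorem covers the output of Algorithm 1 and any point reached from it by a descent method.

Each $Q_k$ is non-negative and $\lambda$-strongly convex, with an $O(1)$-Lipschitz gradient. Since $u\phi'(u)\le\phi(u)$, we also have $Q_k(\mathbf W_k)\le\hat J(\mathbf W_k)\le\hat J(0)$. Gradient descent from $\mathbf W_k$ therefore completes a round in $O(\lambda^{-1}\log N)$ steps. With $k_N=\lceil\log N\rceil$, the total is $O(\lambda^{-1}\log^2N)$.

## 7 Conclusions

Global Bayes-consistency holds for all the temperatures considered here, but consistency of stationary points has sharp thresholds. These lie at $t_1=1$, at $t_2-t_1=1$, and, for bounded losses, at the approximation exponent $\kappa$. With dense features, reweighting from zero is consistent on both sides of every threshold. We have not determined the exact gap threshold for a fixed $C\ge3$ when $t_1>1$, and we do not claim that the sample rate in Theorem 3 is optimal.

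## References

[1] E. Amid, M. K. Warmuth, S. Srinivasan. Two-temperature logistic regression based on the Tsallis divergence. AISTATS, 2019. arXiv:1705.07210.

[2] E. Amid, M. K. Warmuth, R. Anil, T. Koren. Robust bi-tempered logistic loss based on Bregman divergences. NeurIPS, 2019.

[3] P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

[4] N. Ding, S. V. N. Vishwanathan. $t$-logistic regression. NIPS, 2010.

[5] J. Fan, L. Xue, H. Zou. Strong oracle optimality of folded concave penalized estimation. Annals of Statistics, 2014.

[6] D. J. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.

[7] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[8] A. H. Li, J. Bradic. Boosting in the presence of outliers: adaptive classification with non-convex loss functions. arXiv:1510.01064.

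[9] P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.

[10] A. Mao, M. Mohri, Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. ICML, 2023.

[11] A. Mao, M. Mohri, Y. Zhong. Enhanced $H$-consistency bounds. arXiv:2407.13722.

[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[13] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for non-convex losses. Annals of Statistics, 2018.

[14] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz, L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. arXiv:1906.02314.

[16] Z. Wang. Unified robust estimation. arXiv:2010.02848.

[17] Z. Zhang, M. R. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

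[18] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, P. Glynn. Stochastic mirror descent in variationally coherent optimization problems. NIPS, 2017.

## A Verification of the Iterative Algorithm (Theorem 10)

By (8), $\hat J(\mathbf W_k)$ is non-increasing in $k$. So all iterates, and $\hat{\mathbf W}_N$, have norm $\lesssim\lambda^{-1/2}$. On that ball, the deviations in Lemma 2 tend to zero almost surely. Fix a sample sequence on which they do. Below, probabilities and expectations refer to a fresh example $(\mathbf x,c)$.

Let $\pi^{(0)}$ be uniform, and for $k\ge1$ let

$$\pi^{(k)}_c\propto\eta_c^{\sigma_k},\qquad\sigma_k=\frac{1-(1-s/t)^k}{s}.$$

With $\sigma_0=0$, we have $t\sigma_{k+1}=1+(t-s)\sigma_k$. We prove by induction that, for each fixed $k$, as $N\to\infty$:

1. $p(\mathbf W_k^\top\mathbf x)\to\pi^{(k)}(\mathbf x)$ in probability;
2. $\lambda\|\mathbf W_k\|^2\to0$;
3. the variables $\xi(\mathbf W_k^\top\mathbf x,c)$ are uniformly integrable.

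These are trivial for $k=0$. Assume them for $k$. The weights $\omega_{N,c}=p_c(\mathbf W_k^\top\mathbf x)^{t-s}\in[0,1]$ converge in probability to $\omega_c=(\pi_c^{(k)})^{t-s}$, with $0^0=1$. Hence $v_N=(\eta_c\omega_{N,c})_c$ converges to $v=(\eta_c\omega_c)_c$, which is a positive multiple of $(\pi^{(k+1)})^t$.

Apply (1) with $\tau=t$. Write $\nu(v)$ and $\pi^v$ for the quantities there, and $\psi(v)$ for the first term on its right side. The function $\psi$ is bounded and continuous on $[0,1]^C\setminus\{0\}$, so $\mathbb E\psi(v_N)\to\mathbb E\psi(v)$.

The bounded activation $\mathbf b=\log_t((1-\varepsilon)\pi^v+\varepsilon/C)$ has $D_t(\pi^v\|p(\mathbf b))\le-\log_t(1-\varepsilon)$. By density and the Lipschitz property of $u_c$,

$$\inf_{\mathbf V}\mathbb E[\omega_cu_c(\mathbf V^\top\mathbf x)]=\mathbb E\psi(v).$$

For fixed $\mathbf V$, the inequality $Q_k(\mathbf W_{k+1})\le Q_k(\mathbf V)+1/N$, Lemma 2 and (1) give

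$$\mathbb E\psi(v_N)+\mathbb E\big[\nu(v_N)D_t(\pi^{v_N}\|p(\mathbf W_{k+1}^\top\mathbf x))\big]+\frac\lambda2\|\mathbf W_{k+1}\|^2\le\mathbb E[\omega_cu_c(\mathbf V^\top\mathbf x)]+o(1).$$

Let $N\to\infty$ and then take the infimum over $\mathbf V$. The second and third terms on the left must tend to zero. This proves claim 2 for $k+1$. It also proves claim 1, by passing to almost surely convergent subsequences and using $\nu(v)>0$, compactness of the simplex and lower semicontinuity of $D_t$.

Since $\pi_c^{(k+1)}>0$ almost surely, the non-negative variables $\omega_{N,c}u_c(\mathbf W_{k+1}^\top\mathbf x)$ converge in probability to $-\omega_c\log_t\pi_c^{(k+1)}$. Their means converge to its mean $\mathbb E\psi(v)$. By Scheffé's lemma they are uniformly integrable. Claim 3 now follows from (8), which completes the induction.

For each fixed $k$, we conclude that

$$\limsup_NL(\hat{\mathbf W}_N)\le\lim_N\hat J(\mathbf W_k)=\mathbb E[-\log_s\pi_c^{(k)}].$$

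As $k\to\infty$, we have $\pi^{(k)}\to\pi$. Moreover $\pi_c^{(k)}\ge\eta_c^{1/s}/C$, and $-\eta_c\log_s(\eta_c^{1/s}/C)$ is bounded. By dominated convergence, the right side tends to $L^*$. Hence

$$L(\hat{\mathbf W}_N)-L^*=\mathbb E\big[\nu D_s(\pi\|p(\hat{\mathbf W}_N^\top\mathbf x))\big]\to0.$$

So the predictions converge to $\pi$ in probability, and therefore in $L^1$. Finally, (4) gives $\mathcal E(\hat{\mathbf W}_N)\to0$. $\square$

## B Proof of Proposition 5

Let $\mathbf 1_c$ be the $c$-th coordinate vector of $\mathbb R^C$, and let $\varepsilon\le\frac12$ be chosen below. With probability $1-\varepsilon$, the instance is $(S,0)$ and the label is 1. Otherwise the instance is $(\frac12,\frac12)$ and the label is 2. The variable $S$ and a scale $\rho$ are defined as follows.

- If $t>1$, then $\Pr(S\le z)=z^\kappa$ on $(0,1]$, and $\rho=\lambda^{-1/(2+\kappa)}$.
- If $t=1$, then $S=(1-s)/8$ is constant, and $\rho=\log(1/\lambda)$.

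Let $\mathbf v,\mathbf v'\in\mathbb R^C$ be the rows of $\mathbf W$. The rows $\mathbf 1_1$ and $2\cdot\mathbf 1_2$ separate the data with margins $S$ and $\frac12$. For $t>1$ we have $\kappa<1/(t-1)$, so

$$\mathbb E\exp_t(-BS)\le\kappa B^{-\kappa}\int_0^\infty z^{\kappa-1}\exp_t(-z)\,dz\lesssim B^{-\kappa}.\tag{9}$$

This gives the claims about $Z$ and $A(B)$.

Up to an additive constant, the population objective is

$$J_0(\mathbf W)-\frac{\varepsilon}{1-s}\,p_2\Big(\frac{\mathbf v+\mathbf v'}2\Big)^{1-s},\qquad J_0=(1-\varepsilon)\,\mathbb E\xi(S\mathbf v,1)+\frac\lambda2\|\mathbf W\|^2.\tag{10}$$

From now on $\lambda$ is small. Take $\mathbf v'=0$, with $\mathbf v=\rho\mathbf 1_1$ if $t>1$ and $\mathbf v=\rho\mathbf 1_1/S$ if $t=1$. Then (3) and (9) show that $\min J_0\lesssim\lambda\rho^2$. For $\delta\in(0,1]$, define

$$U=\{\mathbf W:J_0(\mathbf W)<\min J_0+\delta\lambda\rho^2\}.$$

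On its closure $\bar U$, with constants independent of $\varepsilon$ and $\delta$,

$$\|\mathbf W\|\lesssim\rho,\qquad\|\mathbf v'\|^2\le2\delta\rho^2,\qquad\mathbb E\xi(S\mathbf v,1)\lesssim\lambda\rho^2.$$

We claim that $z=v_1-v_2\ge c_1\rho$ on $\bar U$, for a constant $c_1>0$. Note that $\xi(\mathbf a,1)\ge1-p_1(\mathbf a)$.

- If $t>1$, then $Sz\le1$ implies $1-p_1(S\mathbf v)\gtrsim1$. So $\Pr(Sz\le1)\lesssim\lambda\rho^2=\rho^{-\kappa}$, which proves the claim.
- If $t=1$, then $1-p_1(S\mathbf v)\ge1/(1+\exp(Sz))$, and the claim holds with $c_1=1/(2S)$.

Fix $\delta$ with $2\sqrt\delta\le c_1/2$. At the instance $(\frac12,\frac12)$, every $\mathbf W\in\bar U$ then has $a_1-a_2\ge c_1\rho/4$. Thus $\mathcal E(\mathbf W)\ge\varepsilon$. In both cases, (2) also gives

$$p_2^{1-s}\le\exp_t(-c_1\rho/4)^{1-s}\lesssim\lambda\rho^2.$$

Fix $\varepsilon$, independently of $\lambda$, so that the subtracted term in (10) is at most $\delta\lambda\rho^2/2$ on $\bar U$. On $\partial U$, the population objective then exceeds its value at a minimizer of $J_0$ by at least $\delta\lambda\rho^2/2$.

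By Lemma 2 and admissibility, the sampling error on $\bar U$ is almost surely $O(\rho^2\sqrt{\log N/N})=o(\lambda\rho^2)$. For large $N$, the minimum of $\hat J$ over the compact set $\bar U$ is therefore attained in $U$. $\square$

## C Proof of Proposition 6

For an activation $\mathbf b$, define the label distribution $\eta^{\mathbf b}=\nu\,p(\mathbf b)^s$. By (1), the excess conditional risk of $\mathbf a$ under $\eta^{\mathbf b}$ is

$$\Delta(\mathbf a;\mathbf b)=\nu D_s(p(\mathbf b)\|p(\mathbf a))\ge0.$$

It vanishes exactly when $\mathbf a-\mathbf b$ is a constant vector. We first find a bad minimum along a line, and then add instances that confine $\mathbf W$ near that line.

**Step 1: a bad line.** We construct $\mathbf b,\mathbf d$ and $h>0$ with three properties:

- $f(\tau)=\Delta(\mathbf b+\tau\mathbf d;\mathbf b)$ satisfies $f(1)<f(1\pm h)$;
- for $|\tau-1|\le h$, only classes 1 and 2 can maximize $\mathbf b+\tau\mathbf d$;
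- neither of these is a Bayes class of $\eta^{\mathbf b}$.

Let $n=C-2$ and $\varepsilon\to0$. In this step, constants do not depend on $n$. If $s\le1$, fix any $n\ge1$ and choose $\mu>1$ with $t-1-s+\mu(1-s)>0$. If $s>1$, take $n=\lfloor1/(4\varepsilon)\rfloor$ and choose $\mu>1$ with $t-1-s+(\mu-1)(1-s)>0$. The hypotheses permit these choices. In both cases,

$$n\varepsilon^\mu\to0,\qquad n^{1-s}\varepsilon^{\,t-1-s+\mu(1-s)}\to0.\tag{11}$$

Let $\pi=(2\varepsilon,\varepsilon,\pi_3,\dots,\pi_3)$ with $\pi_3=(1-3\varepsilon)/n$. For small $\varepsilon$ we have $\pi_3\ge3\varepsilon$, which gives the third property. Set $b_c=\log_t\pi_c-\log_t\varepsilon$. Then $p(\mathbf b)=\pi$ and $\mathbf b=(T,0,b_3,\dots,b_3)$, with $T\asymp\varepsilon^{1-t}$ and $b_3=O(T)$.

Put $z^\circ=\log_t\frac23-\log_t\frac13$ and $h=1/T$, and define $\mathbf d$ by

$$\mathbf b+\mathbf d=(z^\circ,0,-T^\mu,\dots,-T^\mu).$$

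For $\tau=1+\theta h$ with $|\theta|\le1$, the vector $\mathbf a=\mathbf b+\tau\mathbf d$ has

$$a_1=z^\circ-\theta+O(1/T),\qquad a_2=0,\qquad a_c=-T^\mu+O(T^{\mu-1})\quad(c\ge3).$$

This gives the second property. By (2), the classes $c\ge3$ have total predicted probability $O(n\varepsilon^\mu)\to0$. Hence $G(\mathbf a)=O(1)$, and $(p_1,p_2)$ tends to the two-class prediction with margin $z^\circ-\theta$. Now

$$\frac{\ell_{\eta^{\mathbf b}}(\mathbf a)}{\nu\varepsilon^s}=-2^s\log_sp_1-\log_sp_2+n(\pi_3/\varepsilon)^s\phi(u_3(\mathbf a)).$$

By (1), the first two terms converge to a function of $\theta$ whose unique minimum is at $\theta=0$. In the last term, $u_3=T^\mu+O(T^{\mu-1})$, and $\phi'=O(\varepsilon^{\mu(t-s)})$ on that range. Its oscillation in $\theta$ is therefore

$$O\big(n^{1-s}\varepsilon^{-s}\varepsilon^{\mu(t-s)}T^{\mu-1}\big)=O\big(n^{1-s}\varepsilon^{\,t-1-s+\mu(1-s)}\big),$$

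which tends to zero by (11). The first property follows for small $\varepsilon$. Fix such an $\varepsilon$, and with it $C,\mathbf b,\mathbf d,h$.

**Step 2: confinement.** Let $X\subset\mathbb R^C$ be the space of zero-sum vectors, and let a bar denote orthogonal projection onto $X$. Instances are pairs $(\mathbf b',\mathbf d')\in X\times X$, with label distribution $\eta^{\mathbf b'}$. The model is well specified, since $(\mathbf b',\mathbf d')\mapsto\mathbf b'$ is linear.

A *centered* parameter, meaning one whose activations lie in $X$, has the unique form

$$\mathbf W^\top(\mathbf b',\mathbf d')=(I+M)\mathbf b'+(\tau I+M')\mathbf d',$$

where $M,M'$ are linear maps on $X$ and $\operatorname{tr}M'=0$. Let $\mathbf W^\circ$ be the point $\tau=1$, $M=M'=0$. We use three groups of instances.

| Instances | Weight of each | Sum of their excess risks $\Delta$ |
|---|---|---|
| $(\bar{\mathbf b},\bar{\mathbf d})$ | $1$ | $f_0$ |
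| $(-\Theta\bar{\mathbf 1}_c,\bar{\mathbf 1}_c)$, $c=1,\dots,C$ | $K_1$ | $f_1$ |
| $(\bar{\mathbf 1}_c,0)$, $c=1,\dots,C$ | $K_2$ | $f_2$ |

By Step 1 and continuity, there are $\delta,\rho>0$ such that, whenever $\|M\|,\|M'\|\le\rho$:

- $f_0>f(1)+\delta$ if $|\tau-1|=h$;
- the first instance is assigned to class 1 or 2 if $|\tau-1|\le h$.

At $M=0$, the $c$-th instance of the second group has activation $(\tau-\Theta)\bar{\mathbf 1}_c+M'\bar{\mathbf 1}_c$. Let $\Theta\to\infty$. The target and predicted probabilities of class $c$ both tend to zero and their ratio tends to one, so that class drops out of $D_s$. The excess risk thus converges, uniformly for $|\tau-1|\le h$ and $\|M'\|\le\rho$, to that of a $(C-1)$-class problem. That problem has uniform labels, and its activation is $M'\bar{\mathbf 1}_c$ with entry $c$ deleted.

This limit vanishes exactly when $M'\bar{\mathbf 1}_c=\tau_c\bar{\mathbf 1}_c$ for some scalar $\tau_c$. If it vanishes for all $c$, then $\sum_c\bar{\mathbf 1}_c=0$ gives $\sum_c\tau_c\bar{\mathbf 1}_c=0$. The $\tau_c$ are then equal, and the trace condition forces $M'=0$. Hence the limit of $f_1$ is a continuous function of $M'$ whose only zero is $M'=0$.

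By compactness, we can choose $K_1$ and then $\Theta$ so that $K_1f_1(\mathbf W^\circ)<\delta$, while

$$K_1f_1>f(1)+\delta\quad\text{for }M=0,\ \|M'\|=\rho,\ |\tau-1|\le h.$$

By continuity, the last inequality persists for $\|M\|\le\rho'$, for some $\rho'\in(0,\rho]$. Finally, $f_2$ depends only on $M$ and vanishes only at $M=0$. Choose $K_2$ so that $K_2f_2>f(1)+\delta$ when $\|M\|=\rho'$.

All three terms are non-negative. Therefore $f_0+K_1f_1+K_2f_2$ exceeds $f(1)+\delta$ on the boundary of

$$U=\{|\tau-1|<h,\ \|M\|<\rho',\ \|M'\|<\rho\},$$

and is smaller than $f(1)+\delta$ at $\mathbf W^\circ$.

Normalize the weights to a probability distribution, and rescale the instances into the unit ball, scaling $U$ inversely. Almost surely, $\hat J\to L$ uniformly on $\bar U$. So for large $N$, the set $U$ contains a local minimizer of $\hat J$ among centered parameters. Centering is continuous, preserves the loss and does not increase the norm, so this point is a local minimizer among all parameters. It assigns the first instance to a non-Bayes class, and its excess error is therefore bounded away from zero. $\square$
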